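\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\et}{\epsilon_{\triangle}}
\newcommand{\W}{\mathcal{W}}
\allowdisplaybreaks
\begin{document}
\title{The $\alpha$-cut intervals based fuzzy best-worst method can diverge on every prescribed sequence of grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\alpha$-cut intervals based Fuzzy Best-Worst Method ($\alpha$-FBWM) of Ratandhara and Kumar fits triangular weights to fuzzy judgments on a finite grid of membership levels. For each criterion, it reports the center of the interval of optimal weights. We show that these weights need not converge as the grid is refined, even when every optimization problem is solved exactly. For an explicit system of six criteria, the ranking changes at every step of the sequence of uniform grids with $17,33,65,129,\dots$ levels. For every prescribed sequence of grids with mesh tending to zero, we construct triangular judgments for which two arbitrary rankings of all but four criteria both recur infinitely often. A reported weight can also oscillate across an arbitrarily large fraction of its exact interval, which is the worst possible behavior. We then determine the cost of a repair. With $m$ uniform levels, relaxing optimality by a computable tolerance of order $m^{-2}$ gives convergence to the intervals of the triangular model with all levels. A tolerance $o(m^{-2})$ fails for some system, however the levels are prescribed. The results concern triangular judgments in $[1,9]$ with spreads at most one. Our examples use non-integer modal values, and one of them is the average of two experts who use the standard nine-point scale.
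\end{abstract}
\noindent\textbf{\textit{Keywords:}} Multi-criteria decision-making, Fuzzy best-worst method, $\alpha$-cut intervals, Interval-weights, Discretization, Lower bounds

\section{Introduction}
Weighting the criteria is a basic step of multi-criteria decision-making. The Best-Worst Method (BWM) of Rezaei \cite{R15} obtains weights from comparisons with the best and the worst criterion. Its non-linear model can have many optimal solutions, so Rezaei \cite{R16} computed the interval of optimal weights of each criterion and represented it by its center. Wu et al.\ \cite{Wu} later found these intervals in closed form. Guo and Zhao \cite{GZ} extended BWM to fuzzy judgments.

Ratandhara and Kumar \cite{RK} introduced $\alpha$-FBWM in order to use all the $\alpha$-cuts of the judgments. They solve the model for triangular weights on a finite grid of levels and report the centers of the resulting interval-weights. They call the mesh of the grid the Degree of Approximation (DoA). From computations with $2$, $17$ and $129$ levels, they conclude that finer grids give nested intervals and better weights. Sharma and Kumar \cite{SK} recently described the method as a discretization of the triangular model with all levels, and proposed a linear alternative to reduce its cost. To our knowledge, it has not been determined whether the output of $\alpha$-FBWM converges.

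The model with all levels is a semi-infinite program. For such programs, it is classical that accumulation points of discretized solutions are optimal \cite{HK}. Still \cite{Still} obtained rates for strict minimizers, including the quadratic gain when the grid contains the boundary. It is also known that sets of nearly optimal solutions recover the whole optimal set if the tolerance tends to zero slowly enough \cite[Chapter 7]{RW}. Our upper bounds (Theorem \ref{upper}) adapt these standard ideas. But $\alpha$-FBWM uses the whole optimal set with no tolerance, and the general theory does not decide what happens then.

Our contribution is the matching lower bounds, for triangular judgments in $[1,9]$ with spreads at most one. No prescribed sequence of grids with mesh tending to zero makes the weights or the ranking converge for all such judgments, and the oscillation can be as large as Theorem \ref{upper} allows (Theorem \ref{diverge}). This statement has the form of Faber's theorem on interpolation nodes \cite{Faber}, and its last step is the usual Baire category argument. The quadratic tolerance of Theorem \ref{upper} has the smallest possible order (Theorem \ref{tolerance}). Two explicit systems diverge on uniform grids (Theorems \ref{dyadic} and \ref{parity}).

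Section 2 fixes notation and Section 3 explains the difficulty. Section 4 contains the bounds and a numerical example. Section 5 treats a decision by two experts, and Section 6 concludes.

\section{Preliminaries}
We index cuts by $t=1-\alpha$, so $t=0$ gives the modal value and $t=1$ the closed support. A \emph{grid} is a finite set $F\subset[0,1]$ of values of $t$ containing $0$ and $1$. Its mesh $\|F\|$ is its largest gap. The uniform grid with $m$ points is $F_m$. It is unchanged by $t\mapsto1-t$.

\begin{definition}[\cite{GZ,RK}]
A Triangular Fuzzy Number (TFN) is a triple $\tilde a=(a^l,a^m,a^u)$ with $a^l\le a^m\le a^u$. Its cut at $t$ has endpoints
\[a^l(t)=(1-t)a^m+ta^l,\qquad a^u(t)=(1-t)a^m+ta^u.\]
Its spreads are $a^m-a^l$ and $a^u-a^m$, and its graded mean is $R(\tilde a)=(a^l+4a^m+a^u)/6$.
\end{definition}
We write $\langle a\rangle=(a-1,a,a+1)$. The nine-point scale of \cite{RK} consists of $(1,1,1)$, $\langle2\rangle,\dots,\langle8\rangle$ and $(9,9,9)$. Inequalities between triples are componentwise.

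\begin{definition}
Let $c_b$ and $c_w$ be the best and the worst criterion. A Fuzzy Pairwise Comparison System (FPCS) consists of judgments $\tilde a_{bw}$ and $\tilde a_{bj},\tilde a_{jw}$ for $j\ne b,w$. We call it \emph{admissible} if the judgments are TFNs with entries in $[1,9]$ and spreads at most $1$, and $a^m_{bw}>1$ is the largest modal value.
\end{definition}

A \emph{weight set} $\tilde W$ consists of non-negative TFNs $\tilde w_j=(l_j,m_j,u_j)$ with $l_j>0$ for $j\ne b$. Their cuts are $[l_j(t),u_j(t)]$. Only ratios matter, so we always scale $\tilde W$ to have
\[\tilde w_w=(\rho,1,\sigma),\]
and we define the normalized crisp weights by $v_j=R(\tilde w_j)/\sum_iR(\tilde w_i)$.

Each judgment $\tilde a_{ij}$ has a \emph{left ratio} $l_i(t)/u_j(t)$ with target $a^l_{ij}(t)$, and a \emph{right ratio} $u_i(t)/l_j(t)$ with target $a^u_{ij}(t)$. Let $E_F(\tilde W)$ be the largest value of $|r(t)-a(t)|$ over all ratios $r$ with targets $a$ and all $t\in F$. The condition $E_F\le\epsilon$ consists of the \emph{upper constraints} $r\le a+\epsilon$ and the \emph{lower constraints} $r\ge a-\epsilon$.

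\begin{definition}
Let $F$ be a grid or $[0,1]$, and let $\tau\ge0$ be a \emph{tolerance}. Put
\[\epsilon_F=\inf E_F,\qquad \W(F,\tau)=\{\tilde W:E_F(\tilde W)\le\epsilon_F+\tau\}.\]
The \emph{interval-weight} $I_j(F,\tau)$ is $[\inf v_j,\sup v_j]$, taken over $\W(F,\tau)$. Its center $\bar v_j(F,\tau)$ is the \emph{reported weight}. We omit $\tau$ when it is zero.
\end{definition}
The output of $\alpha$-FBWM is $I_j(F)$ and $\bar v_j(F)$ \cite[Section 4.2]{RK}. The case $F=[0,1]$, $\tau=0$ is model (18) of \cite{SK}, which we call the \emph{exact model}. For it we write $E$, $\et$, $I_j$ and $\bar v_j$. The length of $I_j$ is $|I_j|$.

\begin{lemma}\label{basic}
(i) Left ratios are non-increasing, right ratios are non-decreasing, and all ratios are convex. Hence an upper constraint holds on $[0,1]$ if it holds at $0$ and $1$.

(ii) Let $F$ be a grid or $[0,1]$. Let $L$ be concave and $U$ convex, both smooth on $[0,1]$, with $L\le U$ on $F$. Then some affine function lies between $L$ and $U$ on $F$.
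\end{lemma}
\begin{proof}
(i) A ratio is $r=N/D$ with $N\ge0$ and $D>0$ affine and monotone in opposite directions. This gives the monotonicity and $r'D'\le0$. So $r''=-2r'D'/D\ge0$.

(ii) If $F$ is a grid, replace $L$ and $U$ by their piecewise linear interpolants. These are concave and convex, and ordered on $[0,1]$. In both cases, separate the region strictly below $L$ from the region above $U$ by a line. That line cannot be vertical.
\end{proof}

\section{Limitations of $\alpha$-FBWM}
\begin{enumerate}
\item[(i)] The DoA estimate \cite[Theorem 1]{RK} concerns the objective value. It makes no assertion about the reported weights, and we do not use it.
\item[(ii)] If $F\subset G$ and $\epsilon_F=\epsilon_G$, then $I_j(G)\subset I_j(F)$. In the two numerical examples of \cite{RK}, the tabulated optimal values do agree. In general, refinement also raises $\epsilon_F$, which loosens the old constraints.
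\item[(iii)] A grid that misses the levels where the constraints bind can have $\epsilon_F<\et$. The available saving can vary along the exact optimal set. Exact minimization then keeps only the part where the saving is largest, however small it is. Below we build two competing savings that select opposite ends of the optimal set.
\end{enumerate}

\section{Interval-weights under refinement of the grid}
We first prove the upper bounds, and then construct systems that attain them.

\subsection{Upper bounds}
\begin{theorem}\label{upper}
Consider an admissible FPCS.
\begin{enumerate}
\item[(a)] There are $C,h>0$, depending on the FPCS, such that for every grid with $\|F\|\le h$ the function $E_F$ has a minimizer, and every minimizer $\tilde W_F$ satisfies
\[\epsilon_F\le\et\le E(\tilde W_F)\le\epsilon_F+C\|F\|^2.\]
\item[(b)] If $\|G_k\|\to0$ and $\tau_k\to0$, then all accumulation points of the endpoints of $I_j(G_k,\tau_k)$ lie in $I_j$.
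\item[(c)] If moreover $\tau_k\ge E(\tilde W_{G_k})-\epsilon_{G_k}$, then $I_j(G_k,\tau_k)$ contains $I_j$ and its endpoints converge to those of $I_j$. In particular, $\bar v_j(G_k,\tau_k)\to\bar v_j$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $a=a^m_{bw}$. Give $c_b$ the crisp weight $a$, give $c_w$ the weight $1$, and give all other criteria $\sqrt a$. All targets lie in $[1,a+1]$, so $\et\le\max\{1,\sqrt a-1,a+1-\sqrt a\}<a$. Fix $e\in(\et,a)$ and put $h=\min\{1/2,(a-e)/4\}$.

Suppose that $\|F\|\le h$ and $E_F\le e$. Then $a-e\le m_b\le a+e$. The upper constraints at $t=1$ give $u_j\le9+e$ for $j\ne w$, and $l_j\ge(a-e)/(9+e)$ for $j\ne b$. At a point $t\in F\cap[h,2h]$ we have $a^l_{bw}(t)-e\ge(a-e)/2$, so $h\sigma\le u_w(t)\le2(a+e)/(a-e)$. Thus all these weight sets lie in one compact set on which the denominators are bounded away from zero. In particular, $E_F$ and $E$ have minimizers.

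On this compact set the second derivatives of the ratios are uniformly bounded. So each deviation is within $C\|F\|^2$ of its piecewise linear interpolant on $F$, and
\[E_F\le E\le E_F+C\|F\|^2.\]
This proves (a). It also shows that accumulation points of weight sets from $\W(G_k,\tau_k)$ minimize $E$, which proves (b). In (c) we have $\epsilon_{G_k}+\tau_k\ge\et$, so $\W(G_k,\tau_k)$ contains all minimizers of $E$. Now apply (b).
\end{proof}
\begin{remark}
To apply (c), use $E(\tilde W_F)$ in place of $\epsilon_F$ in the two problems that compute an interval-weight. This tolerance is $O(m^{-2})$ on $F_m$. It is easy to compute, since each deviation takes its extreme values at $0$, at $1$, or at a root of a quadratic equation.
\end{remark}

\subsection{A family of test systems}
Let $0.2\le s\le0.6$. A criterion $c_j$ has \emph{type} $L(s)$ if $\tilde a_{bj}=\langle4+s\rangle$ and $\tilde a_{jw}=\langle4-s\rangle$. It has \emph{type} $U(s)$ if these two judgments are interchanged. Suppose that $E_F\le1-x$ with $x\ge0$, and put $g=3+x$. Multiplying two lower constraints gives, for all $t\in F$,
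\begin{align}
l_b(t)&\ge\bigl(g^2-(t-s)^2\bigr)\,l_w(t)&&\text{for type }L(s),\label{L}\\
u_b(t)&\ge\bigl(g^2-(t-s)^2\bigr)\,u_w(t)&&\text{for type }U(s).\label{U}
\end{align}
In the range that we need, these conditions are also sufficient.

\begin{lemma}\label{complete}
Let $F$ be a grid or $[0,1]$, and let $0\le x\le0.001$. Suppose that the TFNs $\tilde w_b,\tilde w_w$ satisfy
\[m_b=9-x,\quad\rho\ge0.89,\quad\sigma\le1.12,\quad|l_b/m_b-\rho|\le0.02,\quad|u_b/m_b-\sigma|\le0.02.\]
If \eqref{L} holds, a criterion of type $L(s)$ has a triangular weight whose deviations on $F$ are at most $1-x$. If \eqref{U} holds, so does a criterion of type $U(s)$.
\end{lemma}
\begin{proof}
We repeatedly use $(1+at)(1+ct)\le1+(a+c)t$ for $ac\le0$.

\textbf{Case 1: type $L(s)$.} The function $(g-s+t)l_w(t)$ is concave. The function $l_b(t)/(g+s-t)$ is convex, because its affine numerator is positive at the pole $t=g+s$. By \eqref{L} and Lemma \ref{basic}, some affine function $u_j(t)$ lies between them on $F$. This gives two lower constraints. Also
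\[2.4\le g-s\le m_j:=u_j(0)\le \frac{m_b}{g+s}<2.82,\qquad u_j:=u_j(1)\ge3.4\rho>m_j.\]
Put $l_j=(\sigma-\frac13)m_j$. The other two lower constraints hold because
\begin{align*}
(g-s-t)u_w(t)&\le(g-s)\bigl(1+(\sigma-1-\tfrac1{g-s})t\bigr)\le l_j(t),\\
(g+s+t)l_j(t)&\le m_b\bigl(1+(\sigma-\tfrac43+\tfrac1{g+s})t\bigr)\le m_b\bigl(1+(\sigma-1.02)t\bigr)\le u_b(t).
\end{align*}
It remains to check the upper constraints at $t=0,1$. The two ratios involving $u_j(t)$ have product at most $9.21$. Their lower bounds $g\pm(s-t)$ are at least $2.2$ and have product at least $8.36$. So each ratio exceeds its lower bound by less than $1$, whereas $2-2x$ is allowed. The two remaining ratios satisfy
\[l_j/\sigma<2.82<4-s-x,\qquad u_b/l_j\le9.18/1.6<6+s-x.\]

\textbf{Case 2: type $U(s)$.} In the same way, choose an affine $l_j(t)$ between $(g+s-t)u_w(t)$ and $u_b(t)/(g-s+t)$ on $F$. Then
\[3.2\le g+s\le m_j\le\frac{m_b}{g-s}\le3.75,\qquad 0<l_j\le u_b/3.4<m_j.\]
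Put $u_j=(\rho+\frac13)m_j$. We get
\begin{align*}
(g+s+t)l_w(t)&\le(g+s)\bigl(1+(\rho-1+\tfrac1{g+s})t\bigr)\le u_j(t),\\
(g-s-t)u_j(t)&\le m_b\bigl(1+(\rho-\tfrac23-\tfrac1{g-s})t\bigr)\le m_b\bigl(1+(\rho-1.02)t\bigr)\le l_b(t).
\end{align*}
The upper constraints involving $l_j(t)$ follow from the product argument of Case 1. Finally, $l_b/u_j<2.82<4-s-x$ and $u_j/\rho<5.2<6+s-x$.
\end{proof}

We also need criteria whose weights record the value of $\rho$. Let $0<\gamma\le0.01$, and let each entry of $z=(z^l,z^m,z^u)$ be within $0.01$ of the corresponding entry of $(2.5,3,3.6)$. A \emph{$(z,\gamma)$-marker} is a criterion with
\[\tilde a_{jw}=(z^l,z^m,z^u)-1+\gamma,\qquad\tilde a_{bj}=(9/z^u,\,9/z^m,\,9/z^l)-1+\gamma,\]
where scalars are added to each entry. The \emph{crisp marker} has both judgments equal to $(2.17,2.17,2.17)$.

\begin{definition}
Let $(s_1,s_2)\in J=[0.2,0.21]\times[0.59,0.6]$. A \emph{test system} consists of $c_b$ and $c_w$ with $\tilde a_{bw}=(7.1,8,9)$, a criterion $c_1$ of type $L(s_1)$, a criterion $c_2$ of type $U(s_2)$, and finitely many markers.
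\end{definition}
Test systems are admissible. Put
\[d_i=\operatorname{dist}(s_i,F),\qquad d=\max\{d_1,d_2\},\qquad\delta=d^2.\]
\emph{For the rest of this subsection, assume that $d\le1/40$, and that $5\delta\le\gamma$ for every $(z,\gamma)$-marker.} This holds for $F=[0,1]$ and for all sufficiently fine grids.

Put $\theta(t)=(1-t)/t$. For $t_1,t_2\in F\setminus\{0\}$, write $\theta_i=\theta(t_i)$ and $P_i=(3+x)^2-(t_i-s_i)^2$. By \eqref{L}, \eqref{U} and the upper constraints of $\tilde a_{bw}$, every weight set with $E_F\le1-x$ satisfies
\begin{equation}\label{core}
\begin{gathered}
m_b\le9-x,\\
P_1\rho+\theta_1(P_1-m_b)\le l_b\le(8.1-x)\sigma,\qquad
P_2\sigma+\theta_2(P_2-m_b)\le u_b\le(10-x)\rho.
\end{gathered}
\end{equation}
The identity $8.1\times10=9^2$ will leave $\rho$ free in the exact model.

\begin{lemma}\label{face}
In a test system, every weight set with $E_F\le1$ satisfies
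\[|m_b-9|,\ |l_b-9\rho|,\ |u_b-10\rho|\le9\delta,\qquad|\sigma-\tfrac{10}9\rho|\le\delta,\qquad0.9-\delta\le\rho\le1.\]
For a $(z,\gamma)$-marker $c_j$ we have, with an absolute implied constant,
\[R(\tilde w_j)=f_z(\rho)+O(\gamma+\delta),\qquad f_z(\rho)=\tfrac16\bigl(4z^m+(\tfrac{10}9z^l+z^u)\rho\bigr).\]
\end{lemma}
\begin{proof}
Use \eqref{core} with $x=0$ and with $t_i$ nearest to $s_i$. Then $P_i\ge9-\delta$, $3\le\theta_1\le5$ and $\theta_2\le0.8$. From $10\ge u_b\ge(9-\delta)\sigma-0.8\delta$ we get $\sigma\le1.112$, and then $u_b\ge9\sigma-2\delta$. Hence
\[9\rho-6\delta+3(9-m_b)\le l_b\le8.1\sigma\le0.9u_b+1.8\delta\le9\rho+1.8\delta.\]
Together with $m_b\le9$ and $\rho\le1\le\sigma$, this gives the first claims. The last one follows from the upper constraints of the marker, which read
\begin{equation}\label{marker}
\Bigl(\frac{u_b}{9/z^l+\gamma},\frac{m_b}{9/z^m+\gamma},\frac{l_b}{9/z^u+\gamma}\Bigr)\le\tilde w_j\le\bigl((z^l+\gamma)\sigma,\ z^m+\gamma,\ (z^u+\gamma)\rho\bigr).
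\end{equation}
\end{proof}

\begin{lemma}\label{extend}
Let $0\le x\le\delta$, $\rho\ge0.9$ and $|\sigma-\frac{10}9\rho|\le\delta$. Suppose that
\[\tilde w_b=\bigl((8.1-x)\sigma,\ 9-x,\ (10-x)\rho\bigr),\qquad\tilde w_w=(\rho,1,\sigma)\]
are TFNs satisfying \eqref{L} for $s_1$ and \eqref{U} for $s_2$. Then they extend to a weight set of the test system with $E_F\le1-x$.
\end{lemma}
\begin{proof}
The upper constraints of $\tilde a_{bw}$ are equalities at $t=0,1$. Its left and right ratios are at least $8.1-x$ and $9-x$, so its lower constraints hold. Lemma \ref{complete} supplies $\tilde w_1$ and $\tilde w_2$.

Give a $(z,\gamma)$-marker the TFN $(z^l\sigma,z^m,z^u\rho)$. Both $l_b/\rho$ and $u_b/\sigma$ are at most $9+9\delta$, and $x+9\delta/2.49\le5\delta\le\gamma$. So its upper constraints hold. Give a crisp marker the crisp weight $3.165\rho$. All its ratios are at most $3.165<3.17-x$. Finally, all marker ratios exceed $2$ and all marker targets are below $2.7$, so the lower constraints hold.
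\end{proof}

\begin{remark}
Take $F=[0,1]$, so that $\delta=0$. Lemma \ref{extend} gives a weight set with $E\le1$ for every $\rho\in[0.9,1]$. By Lemma \ref{face}, $E\le1$ forces $m_b=9$ and hence $E=1$. So $\et=1$, and $\rho$ ranges over exactly $[0.9,1]$ on the exact optimal set.
\end{remark}

Call a grid \emph{low} if $d_1>0$ and $d_2\le d_1/2$. Call it \emph{high} if $d_2>0$ and $d_1\le d_2/2$. The main step is to show that these grids select opposite ends of $[0.9,1]$.

\begin{proposition}\label{select}
There is an absolute constant $C$ with the following property. If $F$ is low or high and $0\le\tau\le\delta/200$, then every weight set in $\W(F,\tau)$ has $E_F\le1$ and
\[\rho\le0.9+\delta+C\tau/\delta\quad\text{if $F$ is low},\qquad\rho\ge1-\delta-C\tau/\delta\quad\text{if $F$ is high}.\]
\end{proposition}
\begin{proof}
\textbf{Step 1: a weight set with error below $1$.} Put $\rho_*=0.9+\delta$ if $F$ is low, and $\rho_*=1-\delta$ if $F$ is high. For $x\ge0$ with $y:=7x+x^2\le\delta$, let $M=9-x$ and $p_i(t)=y-(t-s_i)^2$. Then $g^2-(t-s_i)^2=M+p_i(t)$. Define successively
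\[X=\max_{t\in F\setminus\{0\}}p_1(t)\Bigl(1+\frac{\theta(t)}{\rho_*}\Bigr),\qquad
\sigma_*=\frac{(M+X)\rho_*}{8.1-x},\qquad
Y=\max_{t\in F\setminus\{0\}}p_2(t)\Bigl(1+\frac{\theta(t)}{\sigma_*}\Bigr).\]
Within distance $d$ of $s_i$ there is a grid point, and there $|p_i|\le\delta$. Farther away, $p_i<0$. Since $\theta\le4.72$ within distance $d$ of $s_1$, we get $|X|\le6.3\delta$. Therefore
\[|\sigma_*-\tfrac{10}9\rho_*|=\rho_*\frac{|X+x/9|}{8.1-x}\le\delta,\qquad\sigma_*\ge1.\]
Since $\theta\le0.8$ within distance $d$ of $s_2$, we also get $|Y|\le1.8\delta$. Consider the continuous function of $x$
\begin{equation}\label{balance}
(M+X)(M+Y)-(8.1-x)(10-x)=M(X+Y)+XY+x/10.
\end{equation}
At $y=0$ it is negative, since $X,Y\le0$ and they are not both zero. At $y=\delta$ it is positive, since $X,Y\ge0$. Fix a zero $x$, and put
\[l_b=(M+X)\rho_*=(8.1-x)\sigma_*,\qquad m_b=M,\qquad u_b=(M+Y)\sigma_*=(10-x)\rho_*.\]
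This is a TFN, because $l_b\le(M+6.3\delta)(1-\delta)\le M\le0.9(10-x)\le u_b$. Take $\tilde w_w=(\rho_*,1,\sigma_*)$. For $t>0$, condition \eqref{L} is equivalent to $X\ge p_1(t)(1+\theta(t)/\rho_*)$, and \eqref{U} is the corresponding inequality for $Y$. At $t=0$ both hold because $p_i(0)<0$. So Lemma \ref{extend} gives $\epsilon_F\le1-x$.

\textbf{Step 2: the signs of $X$ and $Y$.} Since \eqref{balance} vanishes, $x\le\delta/7$ and $\delta\le1/1600$, we have $|X+Y|\le0.003\delta$. Suppose that $F$ is low. If $y\ge5\delta/8$, then $Y\ge y-d_2^2\ge3\delta/8$. Otherwise $X\le y-d_1^2\le-3\delta/8$. The high case is symmetric. Hence
\[Y\ge\delta/3,\ X\le-\delta/3\quad\text{if $F$ is low};\qquad X\ge\delta/3,\ Y\le-\delta/3\quad\text{if $F$ is high}.\]
The positive one of $X,Y$ is at most $6.3y$, so $x\ge\delta/200$.

Let $t_1,t_2$ attain the two maxima. Write $p_i=p_i(t_i)$, $X=k_1p_1$ and $Y=k_2p_2$, where $k_i\ge1$ are the factors in the definitions of $X$ and $Y$. Since $|X|,|Y|\le2\delta$, we have $|p_i|\le2\delta$ and $|t_i-s_i|\le\sqrt{3\delta}<0.044$. It follows that $2.9\le\theta_1\le5.5$ and $\theta_2\le0.9$. So $k_1\ge3.9$ and $k_2\le1.9$. Therefore
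\[p_1+p_2=Y\Bigl(\frac1{k_2}-\frac1{k_1}\Bigr)+\frac{X+Y}{k_1}\]
has the sign of $Y$ and absolute value at least $0.08\delta$. Since $|p_1p_2|+x/10\le0.02\delta$, the number
\[\Delta=(8.1-x)(10-x)-(M+p_1)(M+p_2)=-M(p_1+p_2)-p_1p_2-x/10\]
satisfies $\Delta\le-\delta/2$ if $F$ is low, and $\Delta\ge\delta/2$ if $F$ is high.

\textbf{Step 3: all nearly optimal weight sets.} Keep $t_1,t_2$ fixed. For $0\le\xi\le x$, put $P_i=(3+\xi)^2-(t_i-s_i)^2$ and
\[\Phi(\xi,\rho)=\bigl[(8.1-\xi)(10-\xi)-P_1P_2\bigr]\rho-P_2\theta_1(P_1-9+\xi)-(8.1-\xi)\theta_2(P_2-9+\xi).\]
Suppose that $E_F\le1-\xi$, and apply \eqref{core} with $\xi$ in place of $x$. Replace $m_b$ by its upper bound, multiply the two chains by $P_2$ and $8.1-\xi$, and add them. The terms in $\sigma$ cancel, and we get $\Phi(\xi,\rho)\ge0$.

For the weight set of Step 1, all of \eqref{core} holds with equality. So $\Phi(x,\rho_*)=0$ and $\Phi(x,\rho)=\Delta(\rho-\rho_*)$. Because $\theta_1$ and $\theta_2$ are bounded, $|\partial\Phi/\partial\xi|\le C_0$ for $0\le\rho\le1$, with $C_0$ absolute. A weight set in $\W(F,\tau)$ has $E_F\le1-(x-\tau)\le1$. Hence
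\[\Delta(\rho-\rho_*)\ge\Phi(x-\tau,\rho)-C_0\tau\ge-C_0\tau.\]
Step 2 now gives the claim with $C=2C_0$.
\end{proof}

\subsection{Lower bounds for every sequence of grids}
\begin{lemma}\label{ends}
For every $\eta>0$ there is a list of markers, containing a marker $c_j$, such that the following holds for all $(s_1,s_2)\in J$. We have $|I_j|>0$. Along any sequence of low grids and tolerances with $\|F\|\to0$ and $\tau/\delta\to0$, the weight $\bar v_j(F,\tau)$ is eventually within $\eta|I_j|$ of the left endpoint of $I_j$. Along high grids, the same holds for the right endpoint.
\end{lemma}
\begin{proof}
Let $z=(2.5,3,3.61)$ and $z'=(2.5,3,3.6)$. The function $\varphi=f_z/(f_z+f_{z'})$ is strictly increasing. For large $N$, take $N$ copies of the $(z,1/N)$-marker, one of which is $c_j$, and $N$ copies of the $(z',1/N)$-marker. If $E_F\le1$, the other four fuzzy weights have entries at most $10$. So Lemma \ref{face} gives
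\[Nv_j=\varphi(\rho)+O(1/N+\delta)\]
with an absolute constant. By the remark after Lemma \ref{extend}, the endpoints of $NI_j$ are $\varphi(0.9)+O(1/N)$ and $\varphi(1)+O(1/N)$. By Proposition \ref{select} and Lemma \ref{face}, $\rho$ tends to $0.9$ along low grids and to $1$ along high grids, uniformly over $\W(F,\tau)$. It remains to take $N$ large enough.
\end{proof}

\begin{theorem}\label{diverge}
Let $G_1,G_2,\dots$ be any grids with $\|G_k\|\to0$.
\begin{enumerate}
\item[(a)] Let $\pi$ and $\pi'$ be any two strict rankings of $N$ criteria. There is an admissible FPCS with four further criteria in which the weights $\bar v_j(G_k)$ rank these $N$ criteria by $\pi$ for infinitely many $k$, and by $\pi'$ for infinitely many $k$.
\item[(b)] For every $\eta>0$ there are an admissible FPCS and a criterion $c_j$ with $|I_j|>0$ and
\[\limsup_k\bar v_j(G_k)-\liminf_k\bar v_j(G_k)\ge(1-\eta)|I_j|.\]
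For every admissible FPCS, the left side is at most $|I_j|$.
\end{enumerate}
\end{theorem}
\begin{proof}
For each $n$, consider the set of $(s_1,s_2)\in J$ such that $\operatorname{dist}(s_1,G_k)>2\operatorname{dist}(s_2,G_k)$ for some $k\ge n$. It is open. It is also dense, since for large $k$ any given open rectangle contains a point with $s_2\in G_k$ and $s_1\notin G_k$. The same holds with $s_1$ and $s_2$ interchanged. By Baire's theorem, there is $(s_1,s_2)$ for which infinitely many $G_k$ are low and infinitely many are high. Fix it. Part (b) follows from Lemma \ref{ends}, applied with $\eta/2$, and Theorem \ref{upper}(b).

For (a), note that $(z^m,z^u)\mapsto(f_z(0.9),f_z(1))$ is an invertible affine map when $z^l=2.5$. So we can choose marker parameters $z_1,\dots,z_N$ for which the numbers $f_{z_j}(0.9)$ are ordered by $\pi$ and the numbers $f_{z_j}(1)$ by $\pi'$. Take $\gamma$ small compared with the gaps between these numbers. By Lemma \ref{face} and Proposition \ref{select}, there is $c>0$ such that, on every sufficiently fine low grid, all optimal weight sets satisfy $v_i\le(1-c)v_j$ whenever $\pi$ puts $c_i$ below $c_j$. This inequality passes to both endpoints of the interval-weights, and hence to their centers. High grids give $\pi'$ in the same way.
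\end{proof}

\begin{theorem}\label{tolerance}
Let $G_k$ be any grids with $\|G_k\|\to0$, and let $n_k$ be the number of points of $G_k$. For every $\eta>0$ there are an admissible FPCS and a criterion $c_j$ with $|I_j|>0$ such that
\[\limsup_k|\bar v_j(G_k,\tau_k)-\bar v_j|\ge(\tfrac12-\eta)|I_j|\]
for every sequence of tolerances $\tau_k=o(n_k^{-2})$. The constant $\frac12$ is best possible.
\end{theorem}
\begin{proof}
For large $k$, each side of $J$ contains an interval of length at least $0.005$ with endpoints in $G_k$. Choose $s_1,s_2$ independently and uniformly from these intervals. In a gap of length $\ell$, the points within distance $r$ of $G_k$ have measure $\min\{2r,\ell\}$. Hence
\[\Pr(d_i\le r/2)\ge\tfrac12\Pr(d_i\le r),\qquad\Pr(d_i\le r)\le400\,n_kr.\]
By independence, the probability that $G_k$ is low or high is at least
\[\tfrac12\Pr(d_2\le d_1)+\tfrac12\Pr(d_1\le d_2)\ge\tfrac12.\]
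The probability that $d\le1/(1600n_k)$ is at most $\frac14$. So the parameters for which $G_k$ is low or high and $d>1/(1600n_k)$ form a set of area at least $0.005^2/4$.

Since $J$ has finite area, some $(s_1,s_2)$ belongs to infinitely many of these sets. Along those $k$ we have $\tau_k/\delta\to0$, and Lemma \ref{ends} gives the inequality. Theorem \ref{upper}(b) shows that $\frac12$ cannot be increased.
\end{proof}

\subsection{A numerical example}
The computations in \cite{RK} use the nested grids $F_{2^k+1}$. Consider the test system in Table \ref{data}. It has $s_1=1/5$, $s_2=3/5$, the crisp marker $c_3$, and the $((2.5,3,3.6),0.01)$-marker $c_4$.

\begin{table}[ht]
\centering
\caption{A system with six criteria and $\tilde a_{bw}=(7.1,8,9)$\label{data}}
\begin{tabular}{|c||c|c|c|c|}
\hline
&$c_1$&$c_2$&$c_3$&$c_4$\\\hline\hline
$\tilde a_{bj}$&$(3.2,4.2,5.2)$&$(2.4,3.4,4.4)$&$(2.17,2.17,2.17)$&$(1.51,2.01,2.61)$\\\hline
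$\tilde a_{jw}$&$(2.8,3.8,4.8)$&$(3.6,4.6,5.6)$&$(2.17,2.17,2.17)$&$(1.51,2.01,2.61)$\\\hline
\end{tabular}
\end{table}

\begin{theorem}\label{dyadic}
For this system and $F=F_{2^k+1}$ with $k\ge4$,
\begin{align*}
\bar v_3(F)&>\bar v_4(F)\quad\text{and}\quad I_3(F)\subset(0.134,1]&&\text{if $k$ is even},\\
\bar v_3(F)&<\bar v_4(F)\quad\text{and}\quad I_3(F)\subset[0,0.131)&&\text{if $k$ is odd}.
\end{align*}
With tolerances $\tau_k=o(4^{-k})$, the same holds for all large $k$.
\end{theorem}
\begin{proof}
Reducing $2^k$ modulo $5$ shows that $2^k(d_1,d_2)$ is $(\frac15,\frac25)$ for even $k$ and $(\frac25,\frac15)$ for odd $k$. So $d\le1/40$, and the grid is high for even $k$ and low for odd $k$. Proposition \ref{select} and Lemma \ref{face} give $0.999\le\rho\le1$ for even $k$, and $0.899\le\rho\le0.901$ for odd $k$. This remains true for large $k$ with the stated tolerances.

By Lemma \ref{face}, each entry of $\tilde w_b$ is within $0.006$ of that of $(9\rho,9,10\rho)$, and $1\le\sigma\le1.112$. Also $\tilde w_b\le(9,9,10)$. The constraints at $t=0,1$ give \eqref{marker} for $c_4$, and
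\begin{gather*}
(1.8\sigma,\,2.8,\,3.8\rho)\le\tilde w_1\le(u_b/4.2,\,m_b/3.2,\,l_b/2.2),\\
(2.6\sigma,\,3.6,\,4.6\rho)\le\tilde w_2\le(u_b/3.4,\,m_b/2.4,\,l_b/1.4),\\
u_b/3.17\le l_3\le u_3\le3.17\rho.
\end{gather*}
Substitution gives the following bounds on the graded means $R(\tilde w_j)$.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
&$c_b$&$c_w$&$c_1$&$c_2$&$c_4$&$c_3$\\\hline\hline
$k$ even&$\le9.17$&$\le1.02$&$\le2.96$&$\le4.07$&$\le3.08$&$\ge3.149$\\\hline
$k$ odd&$\ge8.84$&$\ge0.98$&$\ge2.73$&$\ge3.52$&$\ge2.94$&$\le2.86$\\\hline
\end{tabular}
\end{center}
For even $k$ we get $v_3\ge1.02v_4$ and $v_3\ge3.149/23.449>0.134$. For odd $k$ we get $v_3\le0.98v_4$ and $v_3\le2.86/21.87<0.131$. These bounds hold for all the weight sets in question, so they pass to the endpoints and the centers.
\end{proof}
Thus $17$ and $129$ levels, the two refined grids used in \cite{RK}, rank $c_3$ and $c_4$ in opposite orders. Although the grids are nested, consecutive interval-weights of $c_3$ are disjoint.

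\section{An application to a decision by two experts}
Divergence also occurs when judgments on the nine-point scale are averaged. Consider four criteria $c_b,c_1,c_2,c_w$ and two experts. Both give $\tilde a_{bw}=\langle8\rangle$ and $\tilde a_{2w}=(1,1,1)$. For $(\tilde a_{b1},\tilde a_{1w},\tilde a_{b2})$, one gives $(\langle4\rangle,\langle3\rangle,\langle4\rangle)$ and the other gives $(\langle5\rangle,\langle4\rangle,\langle5\rangle)$. The arithmetic mean is $(\langle4.5\rangle,\langle3.5\rangle,\langle4.5\rangle)$.

\begin{theorem}\label{parity}
For the averaged system, $\bar v_2(F_m)>0.1248$ for every odd $m\ge3$, and $\bar v_2(F_m)<0.1225$ for every even $m\ge8$.
\end{theorem}
\begin{proof}
Let $F=F_m$. The criterion $c_1$ has type $L(\frac12)$. If $E_F\le1-x$ with $0\le x\le1$, then \eqref{L} holds, and the upper constraints give
\[m_b\le9-x,\qquad\rho\ge\frac{u_b}{10-x}\ge\frac{m_b}{10-x},\qquad l_b\le K_x\rho,\quad\text{where }K_x=(4.5-x)(2-x).\]
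Note that $l_b(t)/l_w(t)$ is a weighted mean of $m_b$ and $l_b/\rho$. Put $A=6R(\tilde w_2)$ and $B=6\sum_{j\ne2}R(\tilde w_j)$, so that $v_2=A/(A+B)$.

\textbf{Case 1: $m$ is odd.} At $t=\frac12\in F$, condition \eqref{L} forces $x=0$, $m_b=9$ and $l_b=9\rho$. Direct substitution shows that
\[\tilde w_b=(9,9,10),\quad\tilde w_1=(2,2.5,3.5),\quad\tilde w_2=(2,2,2),\quad\tilde w_w=(1,1,\tfrac98)\]
has $E=1$. So it is optimal, and it has $v_2=12/88.625>0.1354$.

Every optimal weight set has $u_b\le10$, $\sigma\le l_b/6=1.5\rho$, and
\[\tilde w_2\ge(u_b/6.5,\ 9/5.5,\ 2\rho),\qquad\tilde w_1\le(u_b/4.5,\ 9/3.5,\ 3.6\rho).\]
Therefore
\[B\le15.1\rho+\tfrac{11}9u_b+50.29\le7.75\bigl(2\rho+u_b/6.5+36/5.5\bigr)\le7.75A.\]
So $v_2\ge1/8.75>0.1142$, and the center exceeds $0.1248$.

\textbf{Case 2: $m\ge8$ is even.} Put $\beta=\operatorname{dist}(\frac12,F)^2\le1/196$. For $0\le x\le\beta/6$, let $M=9-x$, $\rho_*=M/(10-x)$ and
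\[\tilde w_b=(K_x\rho_*,M,M),\quad\tilde w_w=\Bigl(\rho_*,1,\frac{K_x\rho_*}{8-x}\Bigr),\quad\tilde w_2=\Bigl(\frac M{6.5-x},\frac M{5.5-x},(2-x)\rho_*\Bigr).\]
These are TFNs, with $K_x\ge8.994$, $0.8999\le\rho_*\le0.9$ and $1.011\le\sigma\le1.013$. The function
\[\min_{t\in F}\bigl[l_b(t)/l_w(t)-(3+x)^2+(t-\tfrac12)^2\bigr]\]
is positive at $x=0$ and negative at $x=\beta/6$. Fix a zero $x$ and a minimizing point $t_1$.

Lemma \ref{complete} supplies $\tilde w_1$. For error $1-x$, the upper constraints of $\tilde a_{bw}$ and $\tilde a_{b2}$ are equalities at $t=0,1$, and their lower constraints follow from the monotonicity of the ratios. The ratios of $\tilde a_{2w}$ lie in $[1,2-x]$. So this weight set has $E_F\le1-x$.

Put $Q_\xi=(3+\xi)^2-(t_1-\frac12)^2$. The number $Q_x$ is a weighted mean of $M$ and $K_x$. This excludes $t_1\in\{0,1\}$, and so $K_x<Q_x<M$. By \eqref{L} at $t_1$, any weight set with $E_F\le1-\xi$ and $x\le\xi\le1$ satisfies
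\[(1-t_1)\Bigl(1-\frac{Q_\xi}{9-\xi}\Bigr)\ge(1-t_1)\Bigl(1-\frac{Q_\xi}{m_b}\Bigr)\ge t_1\frac{Q_\xi\rho-l_b}{m_b}\ge t_1\frac{\rho\,(Q_\xi-K_\xi)}{m_b}\ge t_1\frac{Q_\xi-K_\xi}{10-\xi}.\]
The first expression strictly decreases in $\xi$ and the last increases. They agree at $\xi=x$, by the construction. Hence $\epsilon_F=1-x$, and every optimal weight set gives equality throughout. It therefore has $m_b=M$, $\rho=\rho_*$ and $l_b=K_x\rho_*$.

Since $\tilde w_1\ge(1.5\sigma,2.5,3.5\rho)$, we get $B\ge73.6$. Since $u_2\le2\rho$, we get $A\le10.8$. So $v_2\le10.8/84.4<0.128$ for every optimal weight set. The constructed one has $A\le9.74$, and so $v_2<0.117$. The center is below $0.1225$.
\end{proof}

\section{Conclusion and future plan}
For admissible triangular judgments, we have determined how much refinement of the grid can achieve in $\alpha$-FBWM.
\begin{enumerate}
\item Refinement alone guarantees that accumulation points of a reported weight lie in the exact interval. For every prescribed sequence of grids with mesh tending to zero, the oscillation can approach the full length of that interval, and the ranking need not settle.
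\item A computable tolerance $O(m^{-2})$ restores convergence on uniform grids. No such prescribed sequence allows a tolerance $o(m^{-2})$ for all systems, where $m$ is the number of levels.
\end{enumerate}
The results have the following limits.
\begin{enumerate}
\item They are worst-case statements about exact minimization. The examples rest on exact identities such as $8.1\times10=9^2$, and we do not claim that divergence is typical. A numerical solver has its own tolerance, which may hide the effect.
\item Convergence refers to the exact model with triangular weights. We make no claim about the optimum over weights of arbitrary shape.
\end{enumerate}
Two questions remain open.
\begin{enumerate}
\item Can the weights diverge for a single expert on the nine-point scale? Theorem \ref{parity} uses the mean of two.
\item What is the worst-case rate at which the relaxed interval-weights of Theorem \ref{upper}(c) converge?
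\end{enumerate}

\end{document}
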